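Claude

*Autonomous unpublished manuscript*

A GEOMETRIC CRITERION OF STABILITY FOR THE PATTERN RECOGNITION ALGORITHM "CORE-n" AND OTHER VOTING ALGORITHMS

**Abstract.** A recognition is stable if it survives any addition of correctly classified objects to the learning material. We determine which classifications Core-n recognizes stably, up to a small error, from a small fraction of the hypercube: one of the classes must be close to a union of hyperfaces of codimension at most $n$, and this is sufficient. No other way of weighting patterns monotonically in their counts does better. For error-free stability in high dimension, the distance to such a union is at most about the square root of the density of the learning material, and the exponent is sharp for $n\ge4$.

## 0. Introduction.

The algorithm "Core-n" (Bongard, 1967) counts short patterns in a set of known examples and lets the selected patterns vote. It is best known from the search for earthquake-prone areas (Gelfand et al., 1976). There the learning material grows with every strong earthquake, and a forecast is of little use if events that confirm it force its revision. Gvishiani & Gurvich (1984) formalized this requirement as stability of recognition and found geometric criteria of stability for two other algorithms.

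Zheligovsky & Schwarz (1997) asked for such criteria for Core-n. Their Theorems 1 and 2 give sufficient conditions, under each of which one of the classes is a union of hyperfaces of codimension at most $n$. Core-n recognizes many other classifications, and no geometric description of the stable ones appears to be known. We answer the following questions.

*i. Which classifications can be recognized stably from sparse learning material?*

Only those close to the unions just mentioned. More precisely, for any classification and any sparse learning material, correctly classified objects can be added so that every choice of the free parameters errs about as often as a rule that uses only the almost pure hyperfaces (Theorem 2, the main result). Theorem 1 gives a matching upper bound.

*ii. How close must the classification be to such a union if no errors are allowed?*

If the learning material has density $\delta$ and the dimension is large, the distance is at most $\delta^{1/2+o(1)}$ (Theorem 3). For $n\ge4$ the exponent cannot be increased (Theorem 4).

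*iii. How do redundant descriptors affect stability?*

For any coding of the objects the required amount of learning material is polynomial in the number of redundant descriptors if a class is exactly such a union, and exponential otherwise (Theorem 5).

Learning a union of hyperfaces by discarding the patterns seen in the opposite class goes back to Bongard (1967) and Valiant (1984), and our sufficient conditions use this idea. The new results are the converse statements and the example of Theorem 4. An adversary who adds correctly labelled examples also appears in teaching (Goldman & Mathias, 1996), in clean-label poisoning (Blum et al., 2021) and in the monotone corruption model of Larsen et al. (2026). These papers study learnability of families of targets, and the last one constructs problems on which certain majority votes of classifiers lose their optimal error rate. Theorem 2 applies instead to each individual classification.

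### 0.1. Voting algorithms.

Descriptors take the values $\pm1$. Denote by $\mu$ the uniform probability measure on $X^M=\{-1,1\}^M$. A *classification* $C$ is a partition $O=C_1\sqcup C_2$ of the set of objects $O\subset X^M$. The coding is *surjective* if $O=X^M$; this is assumed only in Section 4. A *learning material* is a set $L=L_1\sqcup L_2$ with $L_i\subset C_i$.

The integer $n\ge1$ is fixed throughout. For a vertex $v$ and a set $S$ of at most $n$ descriptors, the *pattern* $v_S$ of rank $|S|$ is identified with the hyperface $\{u\mid u_p=v_p\ \forall p\in S\}$. The case $S=\emptyset$ is admitted. A union of patterns is called an *$n$-union*. For a pattern $\sigma$ put $N_i(\sigma)=|L_i\cap\sigma|$.

**Definition 1.** A *vote* based on $L$ is a function

$$V(v)=\sum_{1\le|S|\le n}w_{|S|}\big(N_1(v_S),N_2(v_S)\big),\qquad v\in X^M,\tag{1}$$

together with a threshold $\Delta$. Here each $w_k$ is a real function, non-decreasing in the first argument and non-increasing in the second. The vote assigns $W=\{v\mid V(v)\ge\Delta\}$ to the first class, and its *error* is $\mu(C_1\setminus W)+\mu(C_2\cap W)$.

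Core-n, as defined by Zheligovsky & Schwarz (1997), is the vote with

$$w_k(N_1,N_2)=\mathbf 1[N_1\ge A_1,\ N_2\le R_1]-\mathbf 1[N_2\ge A_2,\ N_1\le R_2],$$

where $A_1,R_1,A_2,R_2,\Delta$ are the free parameters. A pattern *characterizes* $C_1$ or $C_2$ if the first or the second indicator, respectively, equals 1. The naive Bayes classifier is another example, with $n=1$ and $w_1=\log((N_1+1)/(N_2+1))$.

### 0.2. Stability and the guaranteed error.

A learning material $L'$ is an *extension* of $L$ if $L_i\subset L'_i\subset C_i$. The classification is *stably recognizable* by Core-n with $L$ if for every extension some values of the free parameters give zero error.

**Definition 2.** The *guaranteed error* $e(C,L)$ is the maximum, over all extensions $L'$ of $L$, of the smallest error of a vote based on $L'$.

Thus the weights and the threshold may be chosen with full knowledge of $L'$ and of $C$. Stable recognizability by Core-n implies $e(C,L)=0$.

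**Definition 3.** A pattern $\sigma$ is *$\theta$-pure* for $C_i$ if $\mu(C_{3-i}\cap\sigma)\le\theta$. Let $G_i^\theta$ be the union of such patterns, and put

$$u_\theta(C)=\min_{i=1,2}\mu(C_i\setminus G_i^\theta),\qquad d(C)=\min_{i,\,G}\mu\big(C_i\,\triangle\,(G\cap O)\big),$$

where $G$ runs over all $n$-unions.

The quantity $u_\theta$ does not increase with $\theta$. It is found from the counts of patterns in the two classes, with no search over extensions or free parameters.

## 1. A sufficient condition for approximate stability.

The following is a special case of Theorem 1.1 of Lovett et al. (2021).

**Lemma 1.** Let $0<\theta\le\frac12$. Any family of patterns has a subfamily of at most $s(\theta)=K_0\log^{K_0}(2/\theta)$ patterns which covers the union of the family up to a set of measure at most $\theta$. Here $K_0\ge1$ depends only on $n$. $\triangleright$

Applied to the $\theta$-pure patterns, it gives

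$$\mu(C_{3-i}\cap G_i^\theta)\le\omega(\theta):=\theta\,(1+s(\theta)),\tag{2}$$

and $\omega(\theta)\to0$ as $\theta\to0$. All patterns of an $n$-union attaining $d(C)$ are $d(C)$-pure. Hence

$$d(C)\le u_\theta(C)+\omega(\theta),\qquad\text{and}\qquad u_\theta(C)\le d(C)\ \text{ if }\ \theta\ge d(C).\tag{3}$$

For a set $J$ of descriptors denote

$$U=\{v\in X^M\mid \mu(C_i\cap v_S)>\theta\ \text{ for } i=1,2 \text{ and all } S\subset J,\ |S|\le n\}.\tag{4}$$

Membership in $U$ depends only on the descriptors in $J$. The complement of $U$ lies in $G_1^\theta\cup G_2^\theta$, so by (2)

$$\mu(C_i\cap U)\ge u_\theta(C)-\omega(\theta)\qquad(i=1,2).\tag{5}$$

**Remark 1.** If vertices are included in a random set $\Omega$ independently, the variance of $\mu(\Omega\cap\sigma)$ is at most $2^{-M-2}$. There are at most $(2M+1)^n$ patterns. By Chebyshev's inequality, for some outcome all the numbers $\mu(\Omega\cap\sigma)$ are within $\epsilon_M=(2M+1)^n2^{-M/2}$ of their expectations.

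**Theorem 1.** For any $0<\varepsilon<1$ there is $\delta=\delta(n,\varepsilon)>0$ with the following property. If $M\ge1/\delta$, any classification $C$ has a learning material $L$ with $\mu(L)\le\varepsilon$ such that Core-n, with fixed values of the free parameters, has error at most $u_\delta(C)+\varepsilon$ for every extension of $L$.

*Proof.* Choose $\theta\le\frac12$ with $\omega(\theta)\le\varepsilon$. Take $\delta\le\varepsilon\theta/4$ so small that $\epsilon_M\le\varepsilon\theta/4$ for $M\ge1/\delta$. By symmetry suppose $u_\delta(C)=\mu(C_1\setminus G_1^\delta)$.

Put $L_1=\emptyset$ and include each object of $C_2$ in $L_2$ with probability $\varepsilon/2$. By Remark 1 we may assume that $\mu(L)\le\varepsilon$, and that $\mu(L_2\cap\sigma)>\delta$ whenever $\mu(C_2\cap\sigma)>\theta$. Set $A_1=0$, $R_1=\delta2^M$, $A_2=\infty$, $\Delta=1$. Then $G_1^\delta\subset W\subset G_1^\theta$ for every extension, and (2) bounds the error. $\triangleright$

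## 2. Votes and monotone functions on the hypercube.

The first lemma is a one-sided form of the symmetry argument in Theorem 5 of Zheligovsky & Schwarz (1997).

**Lemma 2.** Let $D$ be the set of descriptors at which vertices $x$ and $y$ differ, and let $\varphi$ be a permutation of the descriptors with $\varphi D=D$. Suppose that

$$N_1(x_S)\le N_1(y_{\varphi S}),\qquad N_2(x_S)\ge N_2(y_{\varphi S})\tag{6}$$

whenever $|S|\le n$ and $S\cap D\ne\emptyset$. Then $V(x)\le V(y)$ for every vote.

*Proof.* Sets $S$ disjoint from $D$ contribute equally to $V(x)$ and $V(y)$. The other sets are permuted by $\varphi$, and (6) compares the corresponding terms of (1). $\triangleright$

Below $\mathsf E$ is the uniform mean, $\|f\|^2=\mathsf Ef^2$, $v^S=\prod_{p\in S}v_p$, and $f=\sum_S\hat f(S)v^S$ is the Fourier expansion (see O'Donnell, 2014). The next proof uses the classical device of averaging over maximal chains.

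**Lemma 3.** Let $k\ge1$ and $t\ge k^6$ be integers. There is a set $B\subset X^t$ with $\mu(B)\ge1-4/k$ and the following property. Let $Y$ be a finite set and $h$ a real function on $X^t\times Y$. Suppose that $h(z,y)\le h(z',y')$ for all $y,y'\in Y$ whenever $z'$ is obtained from $z$ by changing at least $k$ components from $-1$ to $1$. Then the oscillation ${\rm osc}(z)=\max_yh(z,y)-\min_yh(z,y)$ satisfies

$$\mathsf E(\mathbf 1_B\,{\rm osc}^2)\le(4/k)\,\|h\|^2.$$

*Proof.* Let $|z|$ be the number of ones in $z$, and let $a$ be the least integer with $\mu(|z|\le a)\ge1/k$. Put $B=\{a+k\le|z|\le t-a-k\}$. Each layer $|z|=j$ has measure at most $t^{-1/2}\le k^{-3}$. So the complement of $B$ has measure at most $2(k^{-1}+k^{-2})\le4/k$.

Take a maximal chain $z^0<\dots<z^t$ in $X^t$, an element $y\in Y$, and indices $i\le a$ and $i'\ge t-a$. Let $j\in[a+k,t-a-k]$ run over one residue class modulo $k$. The intervals spanned by the values of $h(z^j,\cdot)$ have disjoint interiors and lie between $h(z^i,y)$ and $h(z^{i'},y)$. Summing over the residue classes gives

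$$\sum_{j=a+k}^{t-a-k}{\rm osc}(z^j)^2\le k\big(h(z^{i'},y)-h(z^i,y)\big)^2\le2k\big(h(z^i,y)^2+h(z^{i'},y)^2\big).$$

Choose the chain and $y$ uniformly, and choose $i,i'$ with the law of $|z|$ conditioned on $|z|\le a$ and $|z|\ge t-a$, respectively. Both conditions have probability at least $1/k$, so the mean of the right side is at most $4k^2\|h\|^2$. Multiplying by the bound $k^{-3}$ for the measure of a layer completes the proof. $\triangleright$

**Definition 4.** Put $\ell=k^6$ and $m=(k+1)\ell$. A *labelling* $\lambda$ of $m$ descriptors consists of signs $c_p=\pm1$ and of a partition of the descriptors into a *head* of size $\ell$ and *windows* of size $k$, numbered $0,\dots,\ell-1$. Put $\lambda_p=\ell c_p$ in the head and $\lambda_p=ic_p$ in window $i$.

For $x,y\in X^m$ differing exactly on a set $D$, write $x\prec y$ if some permutation $\varphi$ of $D$ satisfies

$$\lambda_{\varphi(p)}\,y_{\varphi(p)}\ge\lambda_px_p+1\qquad\forall p\in D.\tag{7}$$

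A function $h$ is *$\lambda$-monotone* if $x\prec y$ implies $h(x)\le h(y)$. Denote by $Q_\lambda(f)$ the supremum of $|\mathsf E fh|$ over $\lambda$-monotone $h$ with $\|h\|\le1$.

**Lemma 4.** Let $f$ be a real function on $X^m$ with $\mathsf Ef=0$. For a uniformly random labelling, the expectation of $Q_\lambda(f)^2$ is at most $(33/k)\|f\|^2$.

*Proof.* Use the coordinates $c_pv_p$. Let $\mathcal G$ be the group generated by permutations inside the windows $1,\dots,\ell-1$ and by sign changes in window 0. A bar denotes averaging over $\mathcal G$, which is an orthogonal projection.

Suppose $y$ is obtained from $x$ by applying an element of $\mathcal G$ and raising $k'\ge k$ components in the head. We claim that $x\prec y$. In each window $i\ge1$ equally many components are raised and lowered. Hence the numbers $\lambda_px_p$ and the numbers $\lambda_py_p$, for $p\in D$ outside the head, form the same multiset. Its elements lie strictly between $-\ell$ and $\ell$ and have multiplicities at most $k$. List them in increasing order, preceded by $k'$ copies of $-\ell$ and followed by $k'$ copies of $\ell$. The first $|D|$ entries are the numbers $\lambda_px_p$, $p\in D$, and the last $|D|$ entries are the numbers $\lambda_py_p$. A shift by $k'$ places strictly increases an entry, which gives (7).

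Let $h$ be $\lambda$-monotone with $\|h\|\le1$. By the claim, Lemma 3 applies with $z$ the head of the vertex and $Y$ any orbit of $\mathcal G$ in the window coordinates. Averaging over the orbits gives $\|\mathbf 1_B(h-\bar h)\|^2\le4/k$. Since $\mathsf Efh=\mathsf E\bar fh+\mathsf Ef(h-\bar h)$,

$$Q_\lambda(f)\le\|\bar f\|+2k^{-1/2}\|f\|+\|(1-\mathbf 1_B)f\|.\tag{8}$$

Because the signs are random, a given vertex lies outside $B$ with probability at most $4/k$. So the square of the last term has expectation at most $(4/k)\|f\|^2$.

Averaging over the signs also turns $\|\bar f\|^2$ into $\sum_S\hat f(S)^2\beta_S$. Here $\beta_S=0$ if $S$ meets window 0, and otherwise $\beta_S=\prod_i\binom k{s_i}^{-1}$, where $s_i$ is the number of elements of $S$ in window $i$. The empty set and the full set contribute nothing. For any other $S$ we have $\beta_S\le1/k$, unless every window lies inside $S$ or inside its complement.

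To bound the probability of this exception, let $S'$ be the smaller of $S$ and its complement, and fix $p\in S'$. Either $p$ is in the head, or the other $k-1$ elements of its window belong to $S'$. The probability is therefore at most $\frac1{k+1}+2^{1-k}\le2/k$. Thus $\|\bar f\|^2$ has expectation at most $(3/k)\|f\|^2$, and (8) gives the constant $3(3+4+4)=33$. $\triangleright$

## 3. A geometric criterion of stability.

**Theorem 2.** For any $0<\varepsilon<1$ there is $\delta=\delta(n,\varepsilon)>0$ with the following property. In any dimension $M$, for any classification $C$ and any learning material $L$ with $\mu(L)\le\delta$, there is an extension $L'$ such that every vote based on $L'$ has error at least $u_\varepsilon(C)-\varepsilon$. In other words,

$$e(C,L)\ge u_\varepsilon(C)-\varepsilon.$$

Moreover, $L'$ can be chosen with $|L'|\le M^n|L|/\delta$.

*Proof.* The added objects will be drawn from the two classes with opposite random biases. The biases are large enough to dominate the true statistical effect of the descriptors, but the sum of their squares is bounded independently of $M$. Every vote then becomes monotone for random labellings, and Lemma 4 shows that it is almost independent of the classification on the set (4).

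If $L$ is empty, take $L'=L$. Every vote is then constant, and its error is $\mu(C_1)$ or $\mu(C_2)$. So assume $L\ne\emptyset$, which implies $M\ge\log_2(1/\delta)$.

Fix $\theta\le\min(\varepsilon,\frac12)$ with $\omega(\theta)\le\varepsilon/2$, and put

$$\alpha=\frac{\theta}{2n+2},\qquad r=1-2\alpha,\qquad\tau=\frac{\alpha^n\theta}{16\cdot3^n}.$$

We shall choose, in this order, a large integer $k$, a large integer $j$, a small $\kappa_0\in(0,1)$ and a small $\delta$. Constants in $O(\cdot)$ depend only on $n$ and $\varepsilon$. The symbol $o(1)$ denotes a quantity which, for fixed $k$, is made arbitrarily small by the later choices, uniformly in $M$, $C$ and $L$. The numbers $\ell$ and $m$ are those of Definition 4.

Let $f_i=\mathbf 1_{C_i}$ and $F(S)=\hat f_1(S)^2+\hat f_2(S)^2$, so that $\sum_SF(S)\le1$. Define a variant of the noisy influence (O'Donnell, 2014):

$$I_p=\sum_{T\ni p,\ |T|\le n+1}\ \ \sum_{S\supset T}F(S)\,r^{2|S\setminus T|}.$$

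The coefficient of $F(S)$ in $\sum_pI_p$ is at most a fixed polynomial in $|S|$ times $r^{2|S|}$. Hence $\sum_pI_p\le\Lambda$, where $\Lambda=O(1)$.

Order the descriptors by decreasing $I_p$. Let $J$ consist of the first $j$ of them and $Z$ of the last $t$, where $j^6\le t<j^6+m$ and $m$ divides $M-j-t$. Then

$$I_p\le\Lambda/j\quad(p\notin J),\qquad\sum_{p\in Z}I_p\le t\Lambda/M.\tag{9}$$

Define $U$ by (4). Split the remaining descriptors into groups $\Gamma_1,\Gamma_2,\dots$ of size $m$. Let $\mathsf E_g$ denote averaging over the descriptors outside $J\cup Z\cup\Gamma_1\cup\dots\cup\Gamma_g$, and let $\nabla_g=\mathsf E_g-\mathsf E_{g-1}$. Put

$$b_g=\|\nabla_gf_1\|^2+\|\nabla_gf_2\|^2,\qquad\gamma_g=\Big(k^2\sum_{p\in\Gamma_g}I_p+\frac{b_g}j\Big)^{1/2}.$$

By orthogonality $\sum b_g\le1$. Consequently

$$\gamma_g^2\le(k^2m\Lambda+1)/j,\qquad\sum_g\gamma_g^2\le k^2\Lambda+1.\tag{10}$$

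Given a labelling $\lambda$ of each group and signs $c_p$ for $p\in Z$, define the biases

$$\rho_p=0\ \ (p\in J),\qquad\rho_p=rc_p\ \ (p\in Z),\qquad\rho_p=\gamma_g\lambda_p\ \ (p\in\Gamma_g).$$

For large $j$, (10) gives $|\rho_p|\le r$ for all $p$. Put $\rho^{(1)}=\rho$ and $\rho^{(2)}=-\rho$. Let $P_i$ be the product measure with density $\Pi_i(v)=\prod_p(1+\rho^{(i)}_pv_p)$ relative to $\mu$. Each value of each descriptor has $P_i$-probability at least $\alpha$.

For the partial derivatives $\partial_Tf_i(\rho)=\sum_{S\supset T}\hat f_i(S)\rho^{S\setminus T}$ denote

$$\xi^2=\sum_i\sum_{|T|\le n}\big(\partial_Tf_i(\rho^{(i)})-\hat f_i(T)\big)^2,\qquad\eta_g^2=\sum_i\sum_{|T|\le n,\ T\cap\Gamma_g\ne\emptyset}\partial_Tf_i(\rho^{(i)})^2.$$

When the descriptors in $J\cup Z\cup\Gamma_1\cup\dots\cup\Gamma_{g-1}$ are fixed, $\nabla_gf_i$ is a function of the descriptors in $\Gamma_g$ with zero mean. Let $q_g^2$ be the mean of $\sum_iQ_\lambda(\nabla_gf_i)^2$ over the fixed values.

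Four lemmas follow. The first two construct $L'$, and the other two establish the monotonicity of votes.

**Lemma 5.** The labellings and signs can be chosen so that

$$\xi=o(1),\qquad\sum_gq_g^2=O(1/k),\qquad\sum_{g:\ \eta_g>\tau\gamma_g}b_g=O(1/k^2).$$

*Proof.* Choose them uniformly and independently. Distinct monomials in $\rho$ are orthogonal under averaging over the signs. Hence the expectation of $\eta_g^2$ is at most $\sum_{p\in\Gamma_g}I_p\le\gamma_g^2/k^2$, and $\eta_g>\tau\gamma_g$ has probability at most $(\tau k)^{-2}$. The expectation of the third sum is thus $O(1/k^2)$.

The average of $\xi^2$ over the signs is

$$\sum_{|T|\le n}\ \sum_{S\supsetneq T}F(S)\prod_{p\in S\setminus T}\rho_p^2\ \le\ \sum_{|T|\le n}\ \sum_{p\notin T}\rho_p^2\sum_{S\supset T\cup\{p\}}F(S)\,r^{2(|S\setminus T|-1)}\ =\ \sum_p\rho_p^2I_p .$$

By (9) and (10) this is at most $\ell^2\Lambda\max_g\gamma_g^2+t\Lambda/M=o(1)$. By Lemma 4 the expectation of $\sum q_g^2$ is at most $33/k$. By Markov's inequality, for some outcome none of the three quantities exceeds four times its expectation. $\triangleright$

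Fix such a choice, and put $\kappa=\min\big(\kappa_0,\ (M+1)^n\mu(L)/\sqrt\delta\big)$.

**Lemma 6.** There is an extension $L'$ with $|L'|\le M^n|L|/\delta$ for which the functions $\psi_i=\kappa^{-1}\mathbf 1_{L'_i}-f_i\Pi_i$ satisfy

$$\sum_i\sum_{|T|\le n}\hat\psi_i(T)^2\le j^{-2}.\tag{11}$$

*Proof.* Include each vertex $v$ in $\Omega_i$ independently with probability $\pi_i(v)=f_i(v)\min(1,\kappa\Pi_i(v))$. Put $L'_i=L_i\cup\Omega_i$. Then

$$\psi_i=-f_i\,(\Pi_i-\kappa^{-1})_+\ +\ \kappa^{-1}\mathbf 1_{L_i\setminus\Omega_i}\ +\ \kappa^{-1}(\mathbf 1_{\Omega_i}-\pi_i).$$

For each summand we bound the sum of squares of its Fourier coefficients with $|T|\le n$. There are at most $(M+1)^n$ such coefficients.

For the first summand, Parseval's identity gives the bound $\kappa\,\mathsf E\Pi_i^3\le\kappa_0\exp(3\sum\rho_p^2)$. By (10), $\sum\rho_p^2\le t+m\ell^2(k^2\Lambda+1)$. So this bound is small for small $\kappa_0$, independently of $M$.

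For the second summand we obtain

$$\kappa^{-2}\min\big(\mu(L),\,(M+1)^n\mu(L)^2\big)\le\delta/\kappa_0^2.$$

Each coefficient of the third summand has zero expectation and variance at most $2^{-M}/\kappa$, since $\mathsf E\pi_i\le\kappa$. As $\mu(L)\ge2^{-M}$, the expected sum of squares is at most $\max\big((M+1)^n2^{-M}/\kappa_0,\ \sqrt\delta\big)$.

The last two bounds tend to zero with $\delta$, so some outcome satisfies (11). The terms $T=\emptyset$ then give $\mu(L')\le4\kappa$. Hence $|L'|\le4(M+1)^n|L|/\sqrt\delta\le M^n|L|/\delta$ for small $\delta$. $\triangleright$

From now on all counts and votes refer to $L'$. The normalized counts $\nu_i=N_i/(\kappa2^M)$ are

$$\nu_i(v_S)=P_i(v_S)\,P_i(C_i\mid v_S)+2^{-|S|}\sum_{T\subset S}\hat\psi_i(T)v^T.\tag{12}$$

The conditional probability is the value of the multilinear polynomial $f_i$ at the point equal to $v$ on $S$ and to $\rho^{(i)}$ elsewhere. By Taylor's formula,

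$$P_i(C_i\mid v_S)=\sum_{T\subset S}\partial_Tf_i(\rho^{(i)})\prod_{p\in T}(v_p-\rho^{(i)}_p).\tag{13}$$

The derivatives differ from $\hat f_i(T)$ by at most $\xi$. By (9), $\hat f_i(T)^2\le\Lambda/j$ for $T\not\subset J$, and $\rho$ vanishes on $J$. Therefore, uniformly over all patterns,

$$P_i(C_i\mid v_S)=\mu(C_i\mid v_{S\cap J})+o(1),\tag{14}$$

$$\nu_i(v_S)=\mu(C_i\cap v_{S\cap J})\,P_i(v_{S\setminus J})+o(1).\tag{15}$$

**Lemma 7.** Let $x,y\in U$ agree outside $J\cup Z$. Suppose that on $Z$ the vertex $y$ is obtained from $x$ by changing at least $j$ components from $-c_p$ to $c_p$. Then $V(x)\le V(y)$ for every vote.

*Proof.* Let $D$ be the set where $x$ and $y$ differ. Let $\varphi$ be an involution which exchanges $D\cap J$ with a part of $D\cap Z$ and fixes all other descriptors. Take $S$ meeting $D$, $|S|\le n$, and put $\Theta=P_1(x_{S\setminus(J\cup D)})\ge\alpha^n$. On $D\cap Z$ the values of $y$ have $P_1$-probability $1-\alpha$, and those of $x$ have probability $\alpha$. By (15),

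$$\nu_1(y_{\varphi S})\ge\Theta\big(\mu(C_1\cap y_{\varphi S\cap J})-n\alpha\big)-o(1).$$

Two cases arise.

*i.* $S$ meets $D\cap Z$. Then $\nu_1(x_S)\le\Theta\alpha+o(1)$, whereas $\mu(C_1\cap y_{\varphi S\cap J})>\theta$ because $y\in U$.

*ii.* $S\cap D\subset J$. Then $\nu_1(x_S)=\Theta\,\mu(C_1\cap x_{S\cap J})+o(1)$ and $\varphi S\cap J=(S\cap J)\setminus D$. The hyperface $y_{\varphi S\cap J}$ contains the disjoint hyperfaces $x_{S\cap J}$ and $y_{S\cap J}$. Hence $\mu(C_1\cap y_{\varphi S\cap J})>\mu(C_1\cap x_{S\cap J})+\theta$.

Since $(n+1)\alpha=\theta/2$, in both cases $\nu_1(y_{\varphi S})-\nu_1(x_S)\ge\alpha^n\theta/2-o(1)>0$. Interchanging the two classes, $x$ with $y$, $c$ with $-c$ and $S$ with $\varphi S$ gives the second inequality in (6). Now apply Lemma 2. $\triangleright$

Let $\zeta_g^2$ be the part of the sum (11) over the sets $T$ meeting $\Gamma_g$. Call the group $\Gamma_g$ *regular* if $\eta_g\le\tau\gamma_g$ and $\zeta_g\le\tau\gamma_g$. If $\zeta_g>\tau\gamma_g$, then $b_g\le j\gamma_g^2\le j\zeta_g^2/\tau^2$. Also $\sum_g\zeta_g^2\le n/j^2$. Together with Lemma 5 this yields

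$$\sum_{\Gamma_g\text{ not regular}}b_g=O(1/k^2)+o(1).\tag{16}$$

**Lemma 8.** Let $x,y\in U$ agree outside a regular group $\Gamma_g$, and let $x\prec y$ on $\Gamma_g$. Then $V(x)\le V(y)$ for every vote.

*Proof.* Take $\varphi$ from (7) and extend it by the identity. Let $S$ meet $D$, $|S|\le n$, and put $\sigma=x_S$, $\sigma'=y_{\varphi S}$. The value $v_p$ of a descriptor $p\in\Gamma_g$ has $P_1$-probability $(1+\gamma_g\lambda_pv_p)/2$. So (7) gives

$$P_1(\sigma')\ge(1+\gamma_g/2)P_1(\sigma)\ge P_1(\sigma)+\gamma_g\alpha^n/2.$$

By (14) and (4), $P_1(C_1\mid\sigma)\ge\theta/2$.

In the sums in (12) and (13), the terms with $T\cap\Gamma_g=\emptyset$ are the same for $\sigma$ and $\sigma'$. Therefore the two conditional probabilities differ by at most $2\cdot3^n\eta_g$, and the last terms of (12) differ by at most $2\zeta_g$. It follows that

$$\nu_1(\sigma')-\nu_1(\sigma)\ge\gamma_g\alpha^n\theta/4-2\cdot3^n\eta_g-2\zeta_g\ge0,$$

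by regularity and the choice of $\tau$. For $P_2$ the biases are reversed, so $P_2(\sigma)\ge(1+\gamma_g/2)P_2(\sigma')$, and the same computation gives $\nu_2(\sigma)\ge\nu_2(\sigma')$. Lemma 2 applies. $\triangleright$

Now take any vote based on $L'$, and let $h=\mathbf 1_W$. Since $\mathbf 1_U$ depends only on the descriptors in $J$,

$$\mathsf E(\mathbf 1_Uf_ih)=\mathsf E(\mathbf 1_Uf_i\,\mathsf E_0h)+\sum_g\mathsf E(\mathbf 1_U\,\nabla_gf_i\,\nabla_gh).\tag{17}$$

Let $\Gamma_g$ be regular. Fix the descriptors in $J\cup Z\cup\Gamma_1\cup\dots\cup\Gamma_{g-1}$ at values taken on $U$. By Lemma 8, $\mathsf E_gh$ is an average of $\lambda$-monotone functions of the descriptors in $\Gamma_g$, so $\nabla_gh$ is $\lambda$-monotone too. By the definition of $q_g$ and the Cauchy–Schwarz inequality, the $g$-th term in (17) is at most $q_g\|\nabla_gh\|$ in absolute value. For any other group it is at most $b_g^{1/2}\|\nabla_gh\|$. Since $\sum_g\|\nabla_gh\|^2\le1$, Lemma 5 and (16) show that the sum over $g$ is $O(k^{-1/2})+o(1)$.

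Next regard $\mathsf E_0h$ as a function of $z=(c_pv_p)_{p\in Z}$ and of $y$, the restriction to $J$ of a vertex $v\in U$. We may assume $U\neq\emptyset$, since otherwise (5) makes the Theorem trivial. By Lemma 7 this function satisfies the hypothesis of Lemma 3 with $j$ in place of $k$. Its values lie in $[0,1]$, so its mean oscillation is at most $4/j+2j^{-1/2}$. Fixing one value of $y$, we obtain a function $h_0$ of the descriptors in $Z$ alone such that $0\le h_0\le1$ and $\mathsf E(\mathbf 1_U|\mathsf E_0h-h_0|)=o(1)$.

Put $a=\mathsf Eh_0$. The function $\mathbf 1_U(h_0-a)$ has norm at most 1, and its Fourier expansion involves only sets $S\subset J\cup Z$ that meet $Z$. The sum of $F(S)$ over these sets is at most $r^{-2(j+t)}\sum_{p\in Z}I_p$, which is $o(1)$ by (9). Hence $\mathsf E\big(f_i\mathbf 1_U(h_0-a)\big)=o(1)$, and (17) becomes

$$\mu(C_i\cap U\cap W)=a\,\mu(C_i\cap U)+O(k^{-1/2})+o(1)\qquad(i=1,2).$$

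The number $a$ is the same for both classes. The error of the vote is therefore at least

$$(1-a)\,\mu(C_1\cap U)+a\,\mu(C_2\cap U)-O(k^{-1/2})-o(1).$$

Choose the parameters so that the last two terms total at most $\varepsilon/2$. By (5) the error is at least $u_\theta(C)-\varepsilon\ge u_\varepsilon(C)-\varepsilon$. This proves the Theorem. $\triangleright$

**Corollary.** For a sequence of classifications $C^M$ in $X^M$, $M\to\infty$, the following are equivalent:

*a.* there are learning materials $L^M$ with $\mu(L^M)\to0$ and $e(C^M,L^M)\to0$;

*b.* the same holds when only Core-n is admitted in Definition 2, even with free parameters that do not depend on the extension;

*c.* $d(C^M)\to0$.

*Proof.* Theorem 1 and the second inequality in (3), with $\varepsilon$ tending to zero slowly, show that *c* implies *b*. Clearly *b* implies *a*. If *a* holds, Theorem 2 and (3) give $\limsup d(C^M)\le\varepsilon+\omega(\varepsilon)$ for every $\varepsilon\le\frac12$. $\triangleright$

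**Example.** Let $M$ be odd, $C_1=\{v\mid\sum v_p>0\}$ and $C_2=X^M\setminus C_1$. Core-n recognizes this classification exactly from $L=X^M$ (Zheligovsky & Schwarz, 1997, Theorem 6). For $\varepsilon<2^{-n-1}$ and large $M$ no pattern is $\varepsilon$-pure, so $u_\varepsilon(C)=\frac12$. Thus any sufficiently sparse learning material, however carefully selected, has an extension on which every vote has error at least $\frac12-\varepsilon$.

The failure is not caused by a lack of information. Some $O(M\varepsilon^{-1}\log\varepsilon^{-1})$ objects force every hyperplane separating them correctly to have error at most $\varepsilon$ (Blumer et al., 1989), and this property passes to all extensions.

## 4. Stable recognition without errors.

In this Section the coding is surjective.

**Theorem 3.** There is $K=K(n)$ with the following property. Let $0<\delta\le\frac12$ and $M\ge K\log^K(2/\delta)$. Suppose that $\mu(L)\le\delta$ and $e(C,L)=0$, as is the case when $C$ is stably recognizable by Core-n with $L$. Then

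$$d(C)\le K\sqrt\delta\,\log^K(2/\delta).$$

*Proof.* Put $G=G_1^\delta\cup G_2^\delta$ and $s=s(\delta)$. For large $K$ we have $M\ge2ns$ and $\epsilon_M\le\delta$.

*i. No edge of the hypercube joins $C_1\setminus G$ to $C_2\setminus G$.* Suppose $x\in C_1\setminus G$ and $y\in C_2\setminus G$ differ only at $p$. Add $C_1\cap y_{\{p\}}$ to $L_1$ and $C_2\cap x_{\{p\}}$ to $L_2$. For $S\ni p$, $|S|\le n$, the new counts satisfy

$$N_1(x_S)\le\delta2^M<|C_1\cap y_S|=N_1(y_S),$$

and likewise $N_2(y_S)<N_2(x_S)$. By Lemma 2 with the identity permutation, no vote classifies both $x$ and $y$ correctly. This is a contradiction.

*ii. $C$ is close to a classification depending on few descriptors.* By Lemma 1, at most $s$ patterns, each $\delta$-pure for one of the classes, cover $G$ up to measure $\delta$. Let $J$ be the set of their descriptors, so $|J|\le ns$. Fixing the descriptors in $J$ splits the hypercube into fibres. Let $\tilde C_1$ be the union of the fibres at least half of which belongs to $C_1$, and let $\tilde C_2$ be its complement.

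On the fibres contained in the chosen patterns, $C$ and $\tilde C$ differ in total measure at most $s\delta$. The other fibres $\Phi$ are disjoint from these patterns, so $\sum_\Phi\mu(G\cap\Phi)\le\delta$. For such a fibre put $A=(C_1\setminus G)\cap\Phi$. By *i*, any edge of $\Phi$ leaving $A$ ends in $G$, and a vertex of $G$ has at most $n$ neighbours outside $G$. By the edge-isoperimetric inequality there are at least $\min(|A|,|\Phi\setminus A|)$ such edges. This minimum is thus at most $n|G\cap\Phi|$, and the smaller class in $\Phi$ has at most $(n+1)|G\cap\Phi|$ elements. Hence

$$\mu(C_i\triangle\tilde C_i)\le\eta:=(s+n+1)\delta.$$

*iii. $\tilde C$ is close to an $n$-union.* Put $\beta=1/(ns)$, and define $\theta>0$ by $\beta^n\theta^2=6\cdot2^n(\eta+2\delta)$. If $\theta>\frac12$, the asserted bound is trivial for large $K$. Otherwise define $U$ by (4) for the classification $\tilde C$. It is enough to show that $U$ misses one of the classes of $\tilde C$. Indeed, (5) and (3) then give $d(C)\le\eta+2\omega(\theta)$, as required.

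Suppose that $U$ contains a fibre of $\tilde C_1$ and a fibre of $\tilde C_2$, given by $a,b\in\{-1,1\}^J$. Take a set $J'$ of $|J|$ other descriptors, identified with $J$ by an involution $\varphi$ that fixes the rest. Write vertices as triples of values on $J$, on $J'$ and elsewhere. For uniformly random $c$ and $z$, the vertices

$$x=(a,\,cb,\,z),\qquad y=(b,\,ca,\,z)$$

(products are componentwise) are uniformly distributed in their fibres. So $x\in C_1$ with probability at least $\frac12$, and $y\in C_2$ with probability greater than $\frac12$. Fix $c$ and $z$ for which both hold. After recoding the descriptors in $J'$ we may assume that all $c_p=1$. The set $D$ where $x$ and $y$ differ is $\varphi$-invariant.

Let $\pi$ be the restriction of $\mu$ to $\tilde C_1$, regarded as a measure on $\{-1,1\}^J$. Let $\pi'$ be its image when each component $p\in D\cap J$ is independently reset to $a_p$ with probability $\beta$. The density of $\pi'$ relative to the uniform measure is at most $(1+\beta)^{|J|}<3$. Add each $v\in C_1$ to $L_1$ independently, with probability equal to one third of this density at the $J'$-part of $v$. By Remark 1, for some outcome every pattern $\sigma$ with $J$-part $\sigma'$, $J'$-part $\sigma''$ and $q$ further descriptors satisfies

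$$\big|\mu(L'_1\cap\sigma)-\tfrac13\,2^{-q}\,\pi(\sigma')\,\pi'(\sigma'')\big|\le\eta+2\delta.\tag{18}$$

Let $S$ meet $D$, $|S|\le n$, and put $T=S\cap J$, $T'=\varphi(S\cap J')$. The two parts of $x_S$ are $a_T$ and $b_{T'}$, and those of $y_{\varphi S}$ are $b_{T'}$ and $a_T$. If $T'$ meets $D$, then

$$\pi'(b_{T'})\le(1-\beta)\pi(b_{T'}),\qquad\pi'(a_T)\ge\pi(a_T).$$

Otherwise $T$ meets $D$, and

$$\pi'(b_{T'})=\pi(b_{T'}),\qquad\pi'(a_T)\ge\pi(a_T)+\beta^n\pi(b_T).$$

All patterns of $a$ and $b$ have $\pi$-measure greater than $\theta$. So in both cases

$$\pi(b_{T'})\pi'(a_T)-\pi(a_T)\pi'(b_{T'})\ge\beta^n\theta^2.$$

By (18) and the choice of $\theta$, $N_1(x_S)\le N_1(y_{\varphi S})$. Extend $L_2$ in the same way, using $\tilde C_2$ and resetting components to $b_p$. This gives the second inequality in (6), and Lemma 2 contradicts $e(C,L)=0$. $\triangleright$

**Theorem 4.** Let $n\ge4$ and $c>\frac12$. There are arbitrarily small $\delta>0$ such that, for all sufficiently large $M$, some classification of $X^M$ with $d(C)\ge\delta^c$ is stably recognizable by Core-n with a learning material of measure $\delta$.

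*Proof.* Let $q$ be a large prime and $\eta=q^{-1/2}$. Identify the first $k$ descriptors with the points of the $n$-dimensional projective space over the field of $q$ elements. The other $M-k\ge4^k$ descriptors are redundant. Let $C_1$ consist of the vertices $v$ for which the points with $v_p=1$ form a proper subspace, possibly empty. There are $N\le(k+1)^n$ proper subspaces, each with at most $k/q=k\eta^2$ points.

First we show that $d(C)\ge2^{-k}$. We have $2^{-k}\le\mu(C_1)\le2^{-n-1}$, while a non-empty $n$-union has measure at least $2^{-n}$. So every $n$-union differs from $C_1$ in measure at least $2^{-k}$. Now fix the redundant descriptors. The vertex equal to 1 at all points belongs to $C_2$. Each of its patterns contains a vertex of $C_1$ with the same redundant descriptors, because $n$ points span a proper subspace. Thus every $n$-union differs from $C_2$ in at least one vertex for each value of the redundant descriptors.

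Let $H$ be the binary entropy function, and put $b=\lfloor k(1-(n+3)\eta)(1-H(\eta))\rfloor$. Choose $b$ disjoint blocks of $n+1$ redundant descriptors. Let $L_2=\emptyset$, and let $L_1$ consist of the vertices of $C_1$ whose product over each block is 1. Every pattern meeting $C_1$ meets $L_1$. Also

$$\delta=\mu(L)=N2^{-k-b}=2^{-(2+o(1))k}\qquad(q\to\infty),$$

so $d(C)\ge\delta^c$ for large $q$.

For an extension $L'$ set

$$A_1=(1-\eta)|L'_1|,\quad R_1=\infty,\quad A_2=R_2=0,\quad\Delta=\sum_{i=1}^n\binom{k_0}i,\quad\text{where } k_0=\lceil k(1-(n+1)\eta)\rceil.$$

A pattern characterizes $C_2$ exactly when it misses $C_1$. Call a value of a descriptor *frequent* if it occurs in at least $A_1$ vertices of $L'_1$. Patterns characterizing $C_1$ involve only frequent values.

Suppose $h$ redundant descriptors have a frequent value. Subadditivity of entropy for a uniform element of $L'_1$ gives

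$$\log_2N+M-k-b\le\log_2|L'_1|\le\log_2N+M-k-h(1-H(\eta)).$$

Hence $h\le k(1-(n+3)\eta)$. Further, the relative frequencies of the value 1 in $L'_1$, summed over all points, total at most $k\eta^2$. So this value is frequent at no more than $k\eta$ points, and its frequency exceeds $\eta/n$ at no more than $nk\eta$ points.

There are three kinds of vertices $v$.

*i.* $v\in C_1$. At least $k_0$ points have $v_p=-1$ and frequency of 1 at most $\eta/n$. All non-empty patterns of $v$ on these points characterize $C_1$, and no pattern of $v$ characterizes $C_2$. Thus $V(v)\ge\Delta$.

*ii.* $v$ equals 1 at all points. It has at most $k\eta+h<k_0$ frequent values, so $V(v)<\Delta$.

*iii.* The points with $v_p=1$ do not form a subspace. Then $v$ takes the values $1,1,-1$ on three collinear points. Adjoining any redundant descriptor gives $M-k$ patterns of $v$ of rank 4 that characterize $C_2$. Since $v$ has at most $2k$ frequent values, $V(v)\le4^k-(M-k)<\Delta$.

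Thus Core-n recognizes $C$ from every extension. $\triangleright$

**Remark 2.** We do not determine the best exponent for $n\le3$.

## 5. Stability in the presence of redundant descriptors.

Theorem 2 is informative only if the objects occupy a non-negligible part of the hypercube. The following exact criterion holds for any $O\subset X^M$. Denote by $C^{(r)}$ the classification in $X^{M+r}$ with the classes $C_i\times X^r$.

**Theorem 5.** Let $r\ge M+n$.

*i.* If one of the classes of $C$ is the intersection of $O$ with an $n$-union, then $C^{(r)}$ is stably recognizable by Core-n with a learning material of at most $(2M+2r+1)^n$ objects.

*ii.* Otherwise $e(C^{(r)},L)>0$ for every learning material of at most $2^{r-M-n}$ objects.

*Proof.*

*i.* This is the argument of Theorem 2 of Zheligovsky & Schwarz (1997). Let the class in question be the first. Put into $L_2$ one object of the second class from each pattern that contains such an object. Set $A_1=R_1=0$, $A_2=\infty$, $\Delta=1$. For any extension, $W$ is the union of the patterns missing the second class, and it contains the first class.

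*ii.* By assumption there is $a\in C_1$ all of whose patterns meet $C_2$, and there is $b\in C_2$ all of whose patterns meet $C_1$. Let $D_0$ be the set where they differ. Let $\varphi$ be an involution exchanging $D_0$ with a set $D'$ of redundant descriptors and fixing the rest. Complete $a$ to a vertex $x$ by the values $-1$ on $D'$, and $b$ to a vertex $y$ by the values $1$ on $D'$, giving the other redundant descriptors equal values in $x$ and $y$.

Add to $L_1$ the set $\Omega_1$ of all objects of the first class equal to 1 on $D'$. Add to $L_2$ all objects of the second class equal to $-1$ on $D'$. Each pattern of $y$ contains at least $2^{r-M-n}\ge|L|$ elements of $\Omega_1$.

Let $S$ meet $D_0\cup D'$, $|S|\le n$. If $S$ meets $D'$, then $\Omega_1\cap x_S=\emptyset$. Otherwise $\Omega_1\cap y_{\varphi S}=\Omega_1\cap x_{S\setminus D_0}$ contains the disjoint sets $\Omega_1\cap x_S$ and $\Omega_1\cap y_S$. In both cases

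$$N_1(y_{\varphi S})\ge|\Omega_1\cap x_S|+|L|\ge N_1(x_S).$$

The second inequality in (6) is symmetric. By Lemma 2 every vote misclassifies $x$ or $y$. $\triangleright$

So, unless a class is exactly a union of hyperfaces of codimension at most $n$ within $O$, the learning material must contain a fixed positive fraction of all objects for recognition to remain stable as redundant descriptors are added.
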